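# Doubly Robust Best-of-Both-Worlds Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear contextual bandits are studied in two models. In one, the loss parameter is fixed and the contexts are arbitrary. In the other, the contexts are i.i.d. and the loss parameter is arbitrary. Existing best-of-both-worlds algorithms need i.i.d. contexts in every regime, so they do not cover the first model. We let an adaptive adversary move both: the context distribution stays within total variation $\varepsilon$ of an unknown distribution, and the mean losses stay within $\delta$ of an unknown linear model. We give a polynomial-time algorithm that knows none of these quantities and has regret

$$\widetilde O\big(d\sqrt T+d^{3/2}\,\varepsilon\delta\,T\big)$$

in dimension $d$ over $T$ rounds. The two deviations enter only through their product, so the regret is minimax optimal up to logarithms when either one vanishes. When the parameter is fixed and the gaps are at least $\Delta_*$, the same algorithm has regret $\widetilde O(d^2/\Delta_*)$ for arbitrary contexts. We also show that a term of order $\varepsilon\delta T$ is unavoidable.

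## 1 Introduction

In a linear contextual bandit, a decision-maker observes a context, selects an action, and incurs a loss whose mean is linear in the features of that action. Both the contexts and the loss parameter can change over time, and the literature has largely treated one kind of change at a time.

If the parameter is fixed, OFUL has regret $\widetilde O(\min\{d\sqrt T,d^2/\Delta_*\})$ for arbitrary contexts (Abbasi-Yadkori et al., 2011). If the contexts are i.i.d., efficient algorithms attain $\sqrt T$ regret against adversarial losses (Neu and Olkhovskaya, 2020; Liu et al., 2023). If both are arbitrary, even competing with restricted policy classes is as hard as long-standing problems in agnostic learning (Kanade and Steinke, 2014).

A best-of-both-worlds (BoBW) algorithm should spare its user the choice between the two tractable models. Kato and Ito (2023) and Kuroki et al. (2024) obtain polylogarithmic stochastic regret together with $\sqrt T$ adversarial regret, but they assume i.i.d. contexts in both cases. The user must therefore still decide which assumption to trust, and in practice neither holds exactly. We show that this decision is unnecessary, and that violating one assumption is costly only to the extent that the other is also violated.

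### 1.1 Main Contribution

Section 2 defines the $(\varepsilon,\delta)$-regime, in which $\varepsilon$ measures the movement of the context distribution and $\delta$ that of the losses. The adversary may coordinate the two.

Section 3 presents an algorithm, `DR-BoBW`, and Section 4 proves two guarantees for it.

1. In every $(\varepsilon,\delta)$-regime, its regret is $\widetilde O(d\sqrt T+d^{3/2}\varepsilon\delta T)$.
2. If $\delta=0$, it matches the gap-dependent rate of OFUL, with no assumption on how the contexts are generated.

Selecting between two specialized algorithms would only guarantee the smaller of their penalties, which are linear in $\varepsilon$ or in $\delta$. For $\varepsilon=\delta=T^{-1/4}$ this gives $T^{3/4}$, whereas our bound is of order $\sqrt T$. We call the bound *doubly robust* by analogy with estimators whose bias is a product of two errors (Chernozhukov et al., 2018).

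Section 4 also shows that the product term is necessary. For small $\varepsilon$, it is necessary for a BoBW algorithm even against linear policies and with unlimited computation.

### 1.2 Related Work

Table 1 compares the closest results.

| | Fixed parameter, arbitrary contexts | I.i.d. contexts, adversarial losses | Both move |
|---|---|---|---|
| Abbasi-Yadkori et al. (2011) | $\min\{d\sqrt T,\ d^2/\Delta_*\}$ | – | – |
| Foster et al. (2020) | $d\sqrt T$ | – | $d\sqrt T+\sqrt d\,\delta T$ |
| Kato and Ito (2023), Kuroki et al. (2024) | only i.i.d. contexts | $\sqrt T$ rate, known distribution | – |
| Liu et al. (2023), efficient version | – | $d^2\sqrt T$ | – |
| van Erven et al. (2025) | – | $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ | – |
| `DR-BoBW` | $\min\{d\sqrt T,\ d^2/\Delta_*\}$ | $d\sqrt T$ | $d\sqrt T+d^{3/2}\varepsilon\delta T$ |

*Table 1: Regret up to logarithmic factors, with at most $K$ actions per round.*

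Kato and Ito (2025) extend BoBW guarantees to margin conditions, again with i.i.d. contexts. Recent work on general policy classes also assumes i.i.d. contexts (Banihashem and Hajiaghayi, 2026), and Zhao and Tan (2026) study BoBW guarantees on a fixed action set.

Two existing guarantees are not implied by ours. With a context simulator, the rate $\sqrt{dT\log K}$ is attainable (Dai et al., 2023), which is smaller than $d\sqrt T$ when there are few actions. Also, Kato and Ito (2023) give a gap-dependent bound under a total corruption budget, whereas our deviations are measured per round.

Our algorithm builds on several known ideas.

- The elimination filter is SupLinUCB (Auer, 2002; Chu et al., 2011), whose tolerance of misspecification was shown by Takemura et al. (2021).
- The exploration design simulates a sequential rule on stored contexts, as in Zanette et al. (2021). Its weights resemble those of He et al. (2022).
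- Policies are represented by their mean features, as in Hanna et al. (2023) and van Erven et al. (2025).
- The first stage follows the test-and-switch approach of Bubeck and Slivkins (2012) and Lee et al. (2021).
- The second stage uses defensive forecasting (Vovk et al., 2005), computed through an expected variational inequality (Zhang et al., 2025).
- Unknown parameters are handled by corralling (Agarwal et al., 2017), with the bonus of Exp3.P (Auer et al., 2002) and one copy of each learner per sampling rate (Jin et al., 2023).

## 2 Problem Setting

There are $T\ge2$ rounds. Each context $x\in\mathcal X$ specifies a nonempty set $\mathcal A(x)\subset\mathbb R^d$ of at most $K$ feature vectors, which we identify with the actions. We write $[n]=\{1,\dots,n\}$ and $\|v\|_M=\sqrt{v^\top Mv}$.

**Procedure in a trial.** Round $t$ has three steps.

1. The environment chooses a context distribution $\mathcal D_t$ and a parameter $\theta_t\in\Theta$. They may depend on everything that happened in earlier rounds, and neither is revealed.
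2. The decision-maker observes $X_t\sim\mathcal D_t$ and selects $A_t\in\mathcal A(X_t)$.
3. The decision-maker observes and incurs a loss $\ell_t$.

### 2.1 Linear Contextual Bandits

**Assumption 2.1 (Linear models).** The loss $\ell_t$ lies in $[-1,1]$. Given the past, $X_t$ and all of the decision-maker's random choices so far, its mean is $\langle A_t,\theta_t\rangle$.

**Assumption 2.2 (Bounded variables).** The set $\Theta$ is known, convex and compact. Every action $a$ and every $\theta\in\Theta$ satisfy $\|a\|_2\le1$, $\|\theta\|_2\le\sqrt d$ and $|\langle a,\theta\rangle|\le1$.

The model of Kato and Ito (2023), with one parameter per arm, is included by stacking the parameters and rescaling.

### 2.2 Regret

A policy is any map $\rho$ with $\rho(x)\in\mathcal A(x)$. The regret is

$$R_T=\sup_\rho\ \mathbb E\Big[\sum_{t=1}^T\langle A_t-\rho(X_t),\theta_t\rangle\Big].$$

A policy is *linear* if it minimizes $\langle a,\phi\rangle$ over $\mathcal A(x)$ for a fixed vector $\phi$. All maps are taken to be measurable, and ties are broken by a fixed rule.

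### 2.3 The $(\varepsilon,\delta)$-Regime

**Definition 2.3.** An environment is in the $(\varepsilon,\delta)$-regime if there are a fixed distribution $\bar{\mathcal D}$ and a fixed $\bar\theta\in\Theta$ such that, almost surely, for every round $t$ and every action $a$ of every context,

$$\mathrm{TV}(\mathcal D_t,\bar{\mathcal D})\le\varepsilon,\qquad |\langle a,\theta_t-\bar\theta\rangle|\le\delta.$$

**Example (Stochastic losses).** The case $(\varepsilon,\delta)=(1,0)$ is the model of OFUL. Each $\mathcal D_t$ may be an adaptively chosen point mass.

**Example (Adversarial losses).** The case $(\varepsilon,\delta)=(0,2)$ is the model of Neu and Olkhovskaya (2020), with an unknown context distribution.

**Example (Contaminated contexts).** If $\mathcal D_t=(1-\varepsilon)\bar{\mathcal D}+\varepsilon\mathcal Q_t$, then with probability $\varepsilon$ the context is supplied by an adversary who knows $\theta_t$.

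## 3 Algorithm

The algorithm has two stages. The first acts as if the parameter were fixed and checks this hypothesis at low cost. The second begins only if the check fails.

Both stages estimate the *residual* between $\theta_t$ and a forecast, using past contexts in place of $\mathcal D_t$. The bias of this estimate is bilinear in the error of the context distribution and the error of the forecast. An elimination filter keeps the second error proportional to $\delta$ on the actions that matter. An exploration design limits the influence of any single context, so that the first error is proportional to $\varepsilon$.

For a sufficiently large absolute constant $C_0$, set

$$L=C_0\log T,\qquad\beta=\sqrt{dL},\qquad r_j=2^{-j},\qquad J=\lceil\log_2(\sqrt T/d)\rceil .$$

We assume $T\ge d^2L^6$, since otherwise $R_T\le2T$ already implies Theorem 4.1.

**Elimination filter.** A filter of depth $k\le J$ stores, for each level $j\in[k]$,

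$$W_j=I+\sum_sA_sA_s^\top,\qquad\mu_j=W_j^{-1}\sum_sA_s\ell_s .$$

The sums run over the rounds in which a request of level $j$ was granted. These statistics form the *state* of the filter.

Given $x$, the filter sets $S_0=S_1=\mathcal A(x)$ and declares $S_0$ *certified*. It then visits $j=1,\dots,k$. If some $a\in S_j$ has $\beta\|a\|_{W_j^{-1}}>r_j$, it *requests* $a$ at level $j$ and stops. Otherwise it declares $S_j$ certified and forms

$$S_{j+1}=\Big\{a\in S_j:\ \langle a,\mu_j\rangle\le\min_{b\in S_j}\langle b,\mu_j\rangle+3r_j\Big\}.$$

To *follow the filter* means to grant its request, by playing the action and updating that level. If there is no request, it means to play any action of $S_k$.

A vector $\theta\in\Theta$ is *$j$-consistent* with a state if $\|\theta-\mu_i\|_{W_i}\le\beta$ for all $i\in[j]$.

**Epochs and menus.** For $n=1,2,4,\dots$, epoch $n$ consists of the rounds $2n<t\le4n$. Its *sample* is $x_i=X_{n+i}$ for $i\in[n]$. Its *menu* $G_j(x)$ is the union of the certified sets $S_j$ that the filter would produce for $x$ from its states at the start of rounds $1,\dots,n$. A menu may be empty. Menus shrink with $j$ and grow with $n$. In rounds 1 and 2 we follow the filter.

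**Exploration design.** The procedure $\mathrm{Design}(G,c,m,B)$ takes menus $G$, costs $c(x,a)\ge0$ and numbers $m,B>0$. Put

$$\kappa=\beta/\sqrt m,\qquad\psi(z)=\min\{z^2,\kappa z\},\qquad U_0=I .$$

For $i=1,\dots,n$, define rule $i$ on every context $x$ by

$$(a_i(x),q_i(x))\in\operatorname*{arg\,max}_{a\in G(x),\ q\in[0,1]}\Big\{\psi\big(\sqrt q\,\|a\|_{U_{i-1}^{-1}}\big)-\frac{\beta^2}{B}\,q\,c(x,a)\Big\},\tag{1}$$

$$\omega_i(x)=\min\Big\{1,\ \frac{\kappa}{\sqrt{q_i(x)}\,\|a_i(x)\|_{U_{i-1}^{-1}}}\Big\}.$$

If $G(x)$ is empty, set $q_i(x)=0$ and $a_i(x)=0$. Then let $U_i=U_{i-1}+q_i\omega_ia_ia_i^\top$, with the rule evaluated at $x_i$. The *matrix* of the design is $V=U_n$.

To *run* the design in round $t$, draw $i$ uniformly from $[n]$. With probability $q_i(X_t)$, play $a_i(X_t)$ and record the weight $\Omega_t=\omega_i(X_t)$. Otherwise, decline to play.

**First stage.** This stage uses one filter of depth $J$. In each epoch there is an *auditor* $(j,m)$ for every $j\in\{0,\dots,J\}$ and every power of two $m\in[\beta^4,2T]$. It uses $\mathrm{Design}(G_j,1,m,m)$ and has rate

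$$p=\min\Big\{L^{-2},\ \frac{L^3\beta^4}{r_j^2m}\Big\}.$$

The rates in an epoch sum to at most $1/2$, and $pm\ge1$.

In each round, at most one auditor of the current epoch is called, each with probability equal to its rate and independently of the context. The called auditor runs its design unless it has *retired*, which happens after it has played $\lceil Lpm\rceil$ times. If no auditor plays, we follow the filter.

After each round $t$, we look for a *witness* $\theta\in\Theta$ that passes three tests:

- **(T1)** $\|\theta-\mu_j\|_{W_j}\le\beta$ for every $j\in[J]$ and every state so far.
- **(T2)** $\big|\sum_{s\le t}(\ell_s-\langle A_s,\theta\rangle)\big|\le\sqrt{LT}$.
- **(T3)** $\big\|\sum_s\Omega_sA_s(\ell_s-\langle A_s,\theta\rangle)\big\|_{V^{-1}}\le L\beta\sqrt p$ for every current or past auditor. The sum runs over the plays of that auditor, and $V$ and $p$ are its matrix and rate.

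The largest ratio of a left side to its right side is convex in $\theta$, with a Lipschitz constant polynomial in $T$. We minimize it to within $1/2$ by projected subgradient descent. The stage ends if the value found exceeds $1$.

**Base learners.** The base learner $(j,\nu)$ has its own clock and its own filter of depth $j$. In epoch $n$ it sets

$$G=G_j,\qquad B=\beta^2\sqrt n+\nu n,\qquad\lambda=5\beta^2n/B .$$

For a *forecast* $\vartheta\in\Theta$, let $[\vartheta]$ be its rounding to $T^{-2}\mathbb Z^d$. Let $g(x)$ minimize $\langle\cdot,[\vartheta]\rangle$ over $G(x)$, and let $c(x,a)=\langle a-g(x),[\vartheta]\rangle$. The design associated with $\vartheta$ is $\mathrm{Design}(G,c,n,B)$. Denote its matrix by $V(\vartheta)$, and define

$$\bar a_i(x)=q_i(x)a_i(x)+(1-q_i(x))g(x),\qquad y(\vartheta)=\sum_{i:\,G(x_i)\ne\emptyset}\bar a_i(x_i).$$

In round $t$, the learner draws a forecast $\vartheta_t$ without looking at $X_t$. If $G(X_t)$ is empty, it follows the filter. Otherwise it runs the design of $\vartheta_t$, and plays $g(X_t)$ if the design declines. With $V_t=V(\vartheta_t)$, it sets

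$$\widehat e_t=n\,\Omega_tV_t^{-1}A_t\big(\ell_t-\langle A_t,\vartheta_t\rangle\big)$$

if the design played, and $\widehat e_t=0$ otherwise. It maintains $M_t=\sum_{s\le t}\widehat e_s$ and $Z_t=\sum_{s\le t}V_s^{-1}$, with sums over the current epoch.

**Choice of the forecast.** Call $\vartheta$ *admissible* if it is $j$-consistent with the $n$ states that define the menu. For admissible $\vartheta$, put

$$w_t(\vartheta)=\big(Z_{t-1}+V(\vartheta)^{-1}\big)^{-1}M_{t-1},\qquad h(\vartheta)=y(\vartheta)+2\lambda w_t(\vartheta).$$

For any other $\vartheta$, choose a violated constraint $\|\vartheta-\mu\|_W>\beta$ and put $h(\vartheta)=T^6\,W(\mu-\vartheta)/\|\vartheta-\mu\|_W$.

Run $T^{16}$ steps of $\vartheta\leftarrow\mathrm{Proj}_\Theta(\vartheta+T^{-14}h(\vartheta))$ from any point of $\Theta$. Draw $\vartheta_t$ uniformly from the admissible iterates, or arbitrarily if there are none.

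**Second stage.** Index by $i\in[N]$ the base learners with $0\le j\le J$ and $\nu\in\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$. Let $\gamma=d/\sqrt T$, so that $N\gamma\le1/2$. Keep a separate copy $(i,k)$ of learner $i$ for each $k\in\{0,\dots,J\}$. In round $t$, set

$$Q_t(i)\propto\exp\Big(-\frac\gamma2\sum_{s<t}\widehat\ell_s(i)\Big),\qquad P_t(i)=(1-N\gamma)Q_t(i)+\gamma,\qquad k_t(i)=\Big\lceil\log_2\frac1{P_t(i)}\Big\rceil,$$

where the sum runs over this stage.

Draw $I_t\sim P_t$ and let copy $(I_t,k_t(I_t))$ choose the action. With probability $2^{-k_t(I_t)}/P_t(I_t)$, decided before $X_t$ is seen, that copy *keeps* the round. Otherwise it forgets the round entirely. The other copies do not see it. Finally, set

$$\widehat\ell_t(i)=\frac{\ell_t\mathbf 1[I_t=i]-\gamma}{P_t(i)}.$$

> **Algorithm 1: `DR-BoBW`.**
> **Input:** $d$, $T$, $\Theta$.
> 1. Run the first stage as long as it finds a witness after every round.
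> 2. Run the second stage, from scratch, on any remaining rounds.

For each action, (1) maximizes a function of $\sqrt q$ with two quadratic pieces. The whole algorithm therefore uses $\mathrm{poly}(d,K,T)$ elementary operations and projections onto $\Theta$. We have not optimized the degree of this polynomial or the powers of $\log T$.

## 4 Regret Analysis

Define $\Delta_\theta(x,a)=\langle a,\theta\rangle-\min_{b\in\mathcal A(x)}\langle b,\theta\rangle$. When $\delta=0$, let $\Delta(x)$ be the smallest positive value of $\Delta_{\bar\theta}(x,\cdot)$, or $\infty$ if there is none. The notation $\widetilde O$ hides only absolute constants and powers of $\log T$.

**Theorem 4.1 (General regret bounds).** Under Assumptions 2.1 and 2.2, `DR-BoBW` satisfies the following.

(a) In every $(\varepsilon,\delta)$-regime,

$$R_T=\widetilde O\Big(d\sqrt T+\min\{1,d\varepsilon\}\cdot\min\{1,\sqrt d\,\delta\}\cdot T\Big).$$

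(b) If $\delta=0$, then for arbitrary adaptive contexts and every $\zeta\in(0,2]$,

$$R_T\le\widetilde O\Big(\frac{d^2}\zeta\Big)+\zeta\sum_{t=1}^T\mathbb P\big(\Delta(X_t)<\zeta\big).$$

**Corollary 4.2.** If the contexts are i.i.d., or the parameter is fixed, or more generally $\varepsilon\delta\le1/\sqrt{dT}$, then $R_T=\widetilde O(d\sqrt T)$.

This matches the $\Omega(d\sqrt T)$ lower bound for a single large action set (Dani et al., 2008). Taking $\zeta=\Delta_*$ or $\zeta=(d^2/T)^{1/(2+\alpha)}$ in part (b) gives the next corollary.

**Corollary 4.3.** Let $\delta=0$. If $\Delta(X_t)\ge\Delta_*$ for all $t$, with $\Delta_*\in(0,2]$, then $R_T=\widetilde O(d^2/\Delta_*)$. If $\mathbb P(\Delta(X_t)<\zeta)\le\zeta^\alpha$ for all $t$ and $\zeta$, then

$$R_T=\widetilde O\Big(d^{\frac{2+2\alpha}{2+\alpha}}\,T^{\frac1{2+\alpha}}\Big).$$

The following lower bounds are proved in Appendix F.

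**Theorem 4.4 (The product is necessary).** Let $\varepsilon,\delta\in(0,1]$ and $K=2$, and let $\Theta$ be the unit ball.

(a) For $d=1$, every algorithm has $R_T\ge\varepsilon\delta T$ in some $(\varepsilon,\delta)$-regime.

(b) Let $d=3$ and $T\ge64/(\varepsilon\delta^2)$. There is an environment with i.i.d. contexts, a fixed parameter and gap $\delta/5$ with the following property. Every algorithm whose regret there is at most $1/(8\varepsilon\delta)$ has regret at least $\varepsilon\delta T/320$ against a linear policy in some $(\varepsilon,\delta)$-regime.

When $\varepsilon$ is polynomially small in $T$, part (b) applies for large $T$ to every algorithm with stochastic regret $\mathrm{polylog}(T)/\Delta_*$.

### 4.1 Preliminaries for the Proof of Theorem 4.1

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. "With high probability" means outside an event of probability $T^{-4}$. Each argument uses fewer than $T$ such events, so their failures add $O(1)$ to the regret.

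Let $j_*$ be the largest $j\in[J]$ with $r_j\ge8\beta\delta$, or $0$ if there is none. Put $r_*=r_{j_*}$. Then

$$r_*T\le d\sqrt T\qquad\text{or}\qquad r_*\le\min\{1,16\beta\delta\}.\tag{2}$$

Let $\mathfrak D$ be the set of distributions within total variation $\varepsilon$ of $\bar{\mathcal D}$. Let $\Theta_\delta$ be the set of $\theta\in\Theta$ with $|\langle a,\theta-\bar\theta\rangle|\le\delta$ for every action $a$. It contains $\bar\theta$ and every $\theta_t$.

Fix a policy $\rho$. Set $\pi(x)=\rho(x)$ if $\Delta_{\bar\theta}(x,\rho(x))\le2\delta$, and otherwise let $\pi(x)$ be optimal for $\bar\theta$. Then $\langle\pi(x),\theta_t\rangle\le\langle\rho(x),\theta_t\rangle$ for all $x$ and $t$. It therefore suffices to bound the regret against $\pi$.

**The filter.** The next two lemmas apply both to the first stage and to a base learner. They are proved in Appendix A.

**Lemma 4.5.**

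(a) At most $\beta^4/r_j^2$ requests of level $j$ are granted.

(b) Let $\theta,\theta'$ be $j$-consistent with a state from which $S_j$ is formed for $x$. Then

$$\{a:\Delta_\theta(x,a)\le2r_j\}\subset S_j\subset\{a:\Delta_\theta(x,a)\le10r_j\}.$$

If $S_j$ is certified, then also $|\langle a,\theta-\theta'\rangle|\le2r_j$ for all $a\in S_j$.

(c) With high probability, $\|\theta-\mu_j\|_{W_j}\le\beta/2$ for all states, all $j\in[j_*]$ and all $\theta\in\Theta_\delta$. On this event, $\pi(x)$ belongs to every set $S_j$ with $j\le j_*$ that is formed for $x$.

**Lemma 4.6.** The following hold with high probability.

(a) For every $t$, the radii $r_j$ of the requests in the first $t$ rounds, granted or not, sum to $O(\beta^2\sqrt t)$.

(b) For every epoch $n$ that begins and every level $j$,

$$r_j\cdot\#\{t\in(n,4n]:G_j(X_t)=\emptyset\}\lesssim\beta^2\sqrt n+r_j\varepsilon n .$$

**From the sample to the current distribution.** Call a parametrized family of functions *small* if a fixed set of $T^{O(d)}$ parameter values approximates every member uniformly to within $T^{-10}$. Each family used below is indexed by at most one grid point $[\vartheta]$ and at most two vectors of norm at most $2\sqrt d$. It is $T^{O(1)}$-Lipschitz in those vectors, and is therefore small.

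**Lemma 4.7.** Fix an epoch and a small family of sequences $f_1,\dots,f_n:\mathcal X\to[-T,T]$, where $f_i$ is determined before $x_i$ is drawn. With high probability, every member and every $\mathcal D\in\mathfrak D$ satisfy

$$\Big|\sum_i\mathbb E_{\mathcal D}f_i-\sum_if_i(x_i)\Big|\lesssim\beta\sqrt{\sum_if_i(x_i)^2}+(\beta^2+\varepsilon n)F+1,$$

where $F=\max_i\|f_i\|_\infty$. For nonnegative $f_i$, it follows that

$$\sum_i\mathbb E_{\mathcal D}f_i\lesssim\sum_if_i(x_i)+(\beta^2+\varepsilon n)F+1.$$

**Lemma 4.8.** $\mathrm{Design}(G,c,m,B)$ has the following properties.

(a) $\sum_iq_i(x_i)\,c(x_i,a_i(x_i))\le B$.

(b) If $u=\sum_{i\in\mathcal I}b_i$ with $|\mathcal I|\le m$ and $b_i\in G(x_i)$, then

$$\|u\|_{V^{-1}}^2\le9\beta^2m\Big(1+\frac1B\sum_{i\in\mathcal I}c(x_i,b_i)\Big).$$

With high probability, (c) and (d) below also hold for every $\mathcal D\in\mathfrak D$ and every design of the epoch with $m\ge\max\{\beta^4,\beta^2\varepsilon n\}$. For a base learner, this includes the designs of all forecasts.

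(c) $\sum_i\mathbb E_{\mathcal D}[q_i\omega_i^2a_ia_i^\top]\preceq O(1)\,V$.

(d) Let $H_{\mathcal D}=\sum_i\mathbb E_{\mathcal D}[q_i\omega_ia_ia_i^\top]$. If $e\in\Theta-\Theta$ satisfies $|\langle a,e\rangle|\le2r_*$ for all $x$ and $a\in G(x)$, then

$$\|(H_{\mathcal D}-V)e\|_{V^{-1}}\lesssim\beta\Big(1+\frac{r_*\varepsilon n}{\sqrt m}\Big).$$

Both lemmas are proved in Appendix B. The product $r_*\varepsilon$ in part (d) is the source of double robustness.

### 4.2 Proof of Theorem 4.1

The next three lemmas are proved in Appendices C, D and E.

**Lemma 4.9 (First stage).** The expected regret of the first stage against $\pi$ is $\widetilde O(d\sqrt T+\min\{1,d\varepsilon\}r_*T)$. If $\delta=0$, then with high probability this stage lasts all $T$ rounds, and the actions it plays with gap at least $\zeta$ have total gap $\widetilde O(d^2/\zeta)$.

**Lemma 4.10 (Base learner).** Run the base learner $(j_*,\nu)$ until a stopping time $\tau\le T$. Its expected regret against $\pi$ is $O(1+\mathbb E[\beta^2\sqrt\tau+r_*\tau])$. If $\beta^2\varepsilon\le1$ and $\nu\ge\beta^2\varepsilon r_*$, the same bound holds with $\nu$ in place of $r_*$.

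**Lemma 4.11 (Second stage).** The expected regret of the second stage against $\pi$ is $\widetilde O(d\sqrt T+\min\{1,d\varepsilon\}r_*T)$.

*Proof of Theorem 4.1.* Part (a) follows by adding the bounds of Lemmas 4.9 and 4.11 and applying (2).

For part (b), Lemma 4.9 bounds the contribution of the played actions with gap at least $\zeta$. Any other suboptimal action costs less than $\zeta$, and it can be played only in a round with $\Delta(X_t)<\zeta$. ∎

## 5 Conclusion

One polynomial-time algorithm attains the optimal worst-case rate, up to logarithms, in both standard models of linear contextual bandits. It keeps the gap-dependent guarantee of the stochastic model for arbitrary contexts. When neither model holds, its additional regret is governed by the product of the two deviations, and this dependence is necessary.

Three questions remain open.

1. The upper and lower bounds on the product term differ by $d^{3/2}$. We do not know how much of this factor is needed in polynomial time.
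2. An extension to cumulative deviation budgets would bring the corrupted regime of Kato and Ito (2023) into the same result.
3. The running time has a high degree, so a practical algorithm with these guarantees is still to be found.

## Appendix A. Proofs of Lemmas 4.5 and 4.6

We use four standard facts.

**(F1) Elliptical potential.** Let $U_0=I$ and $U_s=U_{s-1}+v_sv_s^\top$ with $\|v_s\|_2\le1$. Then $\sum_{s\le T}\|v_s\|^2_{U_{s-1}^{-1}}\le2d\log(1+T)\le\beta^2$.

**(F2) Self-normalized bound** (Abbasi-Yadkori et al., 2011). In (F1), suppose that $v_s$ is predictable and that $\xi_s$ is conditionally centered and confined to an interval of length 2. With probability at least $1-\eta$, for all $t$,

$$\Big\|\sum_{s\le t}v_s\xi_s\Big\|^2_{U_t^{-1}}\le\log\det U_t+2\log(1/\eta).$$

**(F3) Vector Azuma inequality** (Pinelis, 1994). A martingale in a Hilbert space that starts at zero and has $k$ increments of norm at most $b$ stays within $b\sqrt{2k\log(2/\eta)}$ of zero with probability at least $1-\eta$.

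**(F4) Freedman's inequality** (Freedman, 1975). Consider a real martingale that starts at zero and has increments bounded by $b$. With probability at least $1-2e^{-\Lambda}$, its absolute value is at most $\sqrt{2v\Lambda}+b\Lambda$ at all times when its predictable variation is at most $v$.

Let $Y_s$ be adapted, with predictable bounds $|Y_s|\le F_s\le T^5$, and write $\mathbb E_s$ for expectation given the past. Apply (F4) to the centered variables $Y_s\mathbf 1[F_s\le b]$, for all dyadic $b,v\in[T^{-20},T^{20}]$. For $1\le\Lambda\le T$, this gives, outside probability $O(e^{-\Lambda}\log^2T)$ and for all $t\le T$,

$$\Big|\sum_{s\le t}(Y_s-\mathbb E_sY_s)\Big|\lesssim\sqrt{\Lambda\sum_{s\le t}\mathbb E_sY_s^2}+\Lambda\max_{s\le t}F_s+T^{-2}.\tag{3}$$

With $\Lambda=\beta^2$, inequality (3) holds with high probability uniformly over a small family. For a single sequence of indicators, it shows that the sum and its compensator are within a constant factor of each other, up to an additive $O(\log T)$.

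*Proof of Lemma 4.5.* (a) Each granted request has $\|a\|^2_{W_j^{-1}}>r_j^2/\beta^2$. Apply (F1).

(b) For $1\le i\le j$, Cauchy–Schwarz gives $|\langle a,\theta-\mu_i\rangle|\le r_i$ on a certified $S_i$, and likewise for $\theta'$. This proves the last claim, which for $j=0$ follows from Assumption 2.2.

The inclusions are trivial at levels 0 and 1. Suppose they hold for a certified $S_i$ with $1\le i<j$. An action with gap at most $2r_{i+1}=r_i$ lies in $S_i$ and has estimated gap at most $3r_i$, so it survives. Since $S_i$ contains an optimal action, every survivor has gap at most $5r_i=10r_{i+1}$.

(c) With $\xi_s=\ell_s-\langle A_s,\theta_s\rangle$,

$$W_j(\mu_j-\theta)=\sum_sA_s\xi_s-\theta+\sum_sA_s\langle A_s,\theta_s-\theta\rangle .$$

By (F2), the first two terms have total $W_j^{-1}$-norm $O(\sqrt{d\log T})\le\beta/4$. For any numbers $z_s$, we have $\|\sum_sA_sz_s\|_{W_j^{-1}}\le\|z\|_2$. By (a), the third term therefore has norm at most $2\delta\beta^2/r_j\le\beta/4$.

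The claim about $\pi$ is trivial for $j=0$. For $j\in[j_*]$ it follows from (b), because $\Delta_{\bar\theta}(x,\pi(x))\le2\delta\le2r_j$. ∎

*Proof of Lemma 4.6.* (a) Every request is granted with conditional probability at least $1/2$. By (3) and Lemma 4.5(a), there are $O(\beta^4/r_j^2)$ requests of level $j$. Summing two geometric series gives $\sum_j\min\{r_jt,\beta^4/r_j\}\lesssim\beta^2\sqrt t$.

(b) Let $\mathcal U_s$ be the set of contexts that, in round $s$, would lead with probability at least $1/2$ to a granted request of level at most $j$. This set is predictable. By (3) and Lemma 4.5(a), $\sum_s\mathcal D_s(\mathcal U_s)\lesssim\beta^4/r_j^2$.

Suppose $G_j(x)=\emptyset$ in epoch $n$. Then none of the first $n$ states certifies $S_j$ for $x$, and the level-$j$ menus of $x$ in earlier epochs are empty too. Hence $x\in\mathcal U_s$ for all $s\le n$. For every $\mathcal D\in\mathfrak D$, it follows that

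$$n\,\mathcal D(G_j=\emptyset)\le\sum_{s\le n}\mathcal D_s(\mathcal U_s)+2\varepsilon n\lesssim\beta^4/r_j^2+\varepsilon n .$$

The menu is determined by round $n$, so (3) gives the same bound for the count in the statement. That count is also at most $3n$, and $r_j\min\{n,\beta^4/r_j^2\}\le\beta^2\sqrt n$. ∎

## Appendix B. Proofs of Lemmas 4.7 and 4.8

*Proof of Lemma 4.7.* Apply (3) with $\Lambda=\beta^2$ to $f_i(x_i)^2$, using $f_i^4\le F^2f_i^2$. Rearranging gives

$$\sum_i\mathbb E_{\mathcal D_{n+i}}f_i^2\lesssim\sum_if_i(x_i)^2+\beta^2F^2+T^{-2}.$$

Insert this into (3) applied to $f_i(x_i)$. Since $\mathrm{TV}(\mathcal D,\mathcal D_{n+i})\le2\varepsilon$, replacing each $\mathcal D_{n+i}$ by $\mathcal D$ changes the sum of expectations by at most $4\varepsilon nF$. This proves the first claim. The second follows from $f_i^2\le Ff_i$ and the AM–GM inequality. ∎

*Proof of Lemma 4.8.* Let $\psi_i=\psi(\sqrt{q_i}\,\|a_i\|_{U_{i-1}^{-1}})=q_i\omega_i\|a_i\|^2_{U_{i-1}^{-1}}$, evaluated at $x_i$. By (F1), $\sum_i\psi_i\le\beta^2$.

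(a) The maximum in (1) is nonnegative because $q=0$ is allowed. Thus the $i$-th cost is at most $B\psi_i/\beta^2$.

(b) Every $z\ge0$ satisfies $z\le\kappa+\psi(z)/\kappa$. By $V\succeq U_{i-1}$ and the optimality in (1), every $q\in[0,1]$ satisfies

$$\sqrt q\,\|b_i\|_{V^{-1}}\le\kappa+\frac1\kappa\Big(\psi_i+\frac{\beta^2}Bq\,c(x_i,b_i)\Big).$$

Put $c_u=\sum_{i\in\mathcal I}c(x_i,b_i)$. Summing over $\mathcal I$ gives $\sqrt q\,\|u\|_{V^{-1}}\le\beta\sqrt m\,(2+qc_u/B)$. Take $q=B/(B+c_u)$.

For (c) and (d), let $w$ be a Euclidean unit vector and put $\sigma=\|w\|_V\ge1$. The definition of the weights gives

$$\sup_x\sqrt{q_i}\,\omega_i|\langle w,a_i\rangle|\le\kappa\sigma,\qquad\sum_i\big(q_i\omega_i^2\langle w,a_i\rangle^2\big)(x_i)\le\sigma^2.\tag{4}$$

For a fixed auditor or a fixed grid point $[\vartheta]$, rule $i$ is determined before $x_i$ is drawn. Lemma 4.7 therefore applies to the two families below.

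(c) Take $f_i=q_i\omega_i^2\langle w,a_i\rangle^2$. By (4) and the assumption on $m$,

$$\sum_i\mathbb E_{\mathcal D}f_i\lesssim\sigma^2+(\beta^2+\varepsilon n)\frac{\beta^2\sigma^2}m\lesssim\sigma^2 .$$

(d) Take $f_i=q_i\omega_i\langle w,a_i\rangle\langle a_i,e\rangle$. Then $\sum_if_i(x_i)=w^\top(V-I)e$. By (4), $\sum_if_i(x_i)^2\le4\sigma^2$ and $F\le2r_*\kappa\sigma$. Also $|\langle w,e\rangle|\le2\sqrt d\le2\beta\sigma$. Hence

$$|w^\top(H_{\mathcal D}-V)e|\lesssim\beta\sigma+(\beta^2+\varepsilon n)\frac{r_*\beta\sigma}{\sqrt m}\lesssim\beta\sigma\Big(1+\frac{r_*\varepsilon n}{\sqrt m}\Big).$$

Divide by $\sigma$ and maximize over $w$. ∎

## Appendix C. Proof of Lemma 4.9

**Two deterministic facts.** For an auditor, the objective in (1) is $\psi(\sqrt q\,z)-\kappa^2q$, where $z=\|a\|_{U_{i-1}^{-1}}$. If $z>2\kappa$, it is strictly increasing on $[0,1]$, so $q=1$ and $\omega z=\kappa$. Otherwise $\omega z\le2\kappa$. Every play of an auditor therefore satisfies

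$$\Omega_t\|A_t\|_{V^{-1}}\le2\kappa.\tag{5}$$

Say that a round has level $j$ if it grants a request of level $j$ or is played by an auditor $(j,m)$. Give level $J$ to the remaining rounds. By Lemma 4.5(a), the retirement rule and $T\le d^2/r_J^2$, there are $\widetilde O(d^2/r_j^2)$ rounds of level $j$.

The action in such a round lies in a set $S_j$ formed from the current state or an earlier one. By Lemma 4.5(b), if $\theta$ passes (T1) after round $t$, then for every $\zeta\ge0$,

$$\sum_{s\le t}\Delta_\theta(X_s,A_s)\,\mathbf 1[\Delta_\theta(X_s,A_s)\ge\zeta]=\widetilde O\Big(\frac{d^2}{\max\{\zeta,r_J\}}\Big).\tag{6}$$

**The case $\delta=0$.** Here $j_*=J$. With high probability, $\bar\theta$ passes every test even when the right sides are halved:

- For (T1), this is Lemma 4.5(c).
- For (T2), it follows from (F3).
- For (T3), there are at most $2Lpm$ increments, each of norm at most $4\kappa$ by (5). So (F3) bounds the statistic by $O(\beta\sqrt{pL\log T})\le L\beta\sqrt p/2$.

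A witness is therefore always found. Equation (6) with $\theta=\bar\theta$ proves the second claim of the lemma.

**Decomposition in the general case.** Work on the high-probability events of Section 4.1. Let $\tau$ be the last round after which a witness was found, and call that witness $\theta^\circ$. The stage has at most one further round, and there is nothing to prove if no witness was ever found. Put

$$e_t=\theta_t-\theta^\circ,\qquad\Delta^\circ(x)=\Delta_{\theta^\circ}(x,\pi(x))\ge0 .$$

By (T2) and (6) with $\zeta=0$,

$$\sum_{t\le\tau}\big(\ell_t-\langle\pi(X_t),\theta_t\rangle\big)\le\widetilde O(d\sqrt T)-\sum_{t\le\tau}\Delta^\circ(X_t)-\sum_{t\le\tau}\langle\pi(X_t),e_t\rangle.\tag{7}$$

Evaluate the filter on $X_t$ in every round, whether or not it is followed. If it certifies $S_{j_*}$, Lemma 4.5 gives $|\langle\pi(X_t),e_t\rangle|\le2r_*$. If it makes a request of level $j\le j_*$, then $S_{j-1}$ is certified and the bound is $4r_j$.

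By Lemma 4.6(a), the last sum in (7) is thus $O(\beta^2\sqrt T+r_*T)$ in absolute value. This proves the lemma when $\beta^2\varepsilon>1$. Assume from now on that $\beta^2\varepsilon\le1$.

**Reduction to the sample.** Fix an epoch with $2n<\tau$, and let $\sum_t$ run over its rounds up to $\tau$. Write $\mathcal R=d\sqrt T+d\varepsilon r_*T$. We will show that

$$\Big|\sum_t\langle\pi(X_t),e_t\rangle\Big|\le\sum_{i=1}^n\Delta^\circ(x_i)+\widetilde O(\mathcal R).\tag{8}$$

The samples of different epochs consist of disjoint sets of rounds, all before $\tau$. Summing (8) over the $O(\log T)$ epochs and substituting into (7) therefore proves the lemma.

By the pointwise bounds above and Lemma 4.6, the rounds with $G_{j_*}(X_t)=\emptyset$ contribute $\widetilde O(\mathcal R)$ to (8).

For the other rounds, let $f_e(x)=\langle\pi(x),e\rangle\mathbf 1[G_{j_*}(x)\ne\emptyset]$. A nonempty menu $G_{j_*}(x)$ contains $\pi(x)$, and Lemma 4.5 gives

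$$|\langle a,e_t\rangle|\le2r_*\qquad\text{for all }x,\ j\ge j_*\text{ and }a\in G_j(x).\tag{9}$$

Apply (3) to $f_{\theta_t-\theta}(X_t)$ uniformly over $\theta\in\Theta$, and then apply Lemma 4.7 to the family $f_e$. Taking $\theta=\theta^\circ$ gives

$$\Big|\sum_tf_{e_t}(X_t)-\frac1n\sum_t\sum_if_{e_t}(x_i)\Big|\lesssim\beta\sqrt n+\beta^2+r_*\varepsilon n .$$

For $j_*\le j\le J$, let $\mathcal I_j$ be the set of indices $i$ for which $j$ is the largest level with $\pi(x_i)\in G_j(x_i)$. Put $u_j=\sum_{i\in\mathcal I_j}\pi(x_i)$. Then $\sum_if_{e_t}(x_i)=\sum_j\langle u_j,e_t\rangle$. It remains to prove, for each such $j$,

$$\frac1n\Big|\sum_t\langle u_j,e_t\rangle\Big|\le\sum_{i\in\mathcal I_j}\Delta^\circ(x_i)+\widetilde O(\mathcal R).\tag{10}$$

**Using one auditor.** Let $m$ be the least power of two that is at least $\max\{|\mathcal I_j|,\beta^4,\beta^2\varepsilon n\}$. Then $m\le2T$, so auditor $(j,m)$ exists. Both $m$ and $u_j$ are determined when the epoch begins.

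This auditor does not retire. Indeed, Lemmas 4.7 and 4.8(a) give $\sum_i\mathbb E_{\mathcal D_t}q_i\lesssim m$, so it plays with probability $O(pm/n)$ in each round. By (3), it plays $O(pm+\log T)<Lpm$ times with high probability.

Let $\sigma=\|u_j\|_{V^{-1}}$, which is $O(\beta\sqrt m)$ by Lemma 4.8(b). Define

$$Y_t(\theta)=\Omega_t\,u_j^\top V^{-1}A_t\,\big(\ell_t-\langle A_t,\theta\rangle\big)$$

when this auditor plays, and $Y_t(\theta)=0$ otherwise. For fixed $\theta$, the definition of the design, Lemma 4.8(c) and (5) give

$$\mathbb E_tY_t(\theta)=\frac pn\,u_j^\top V^{-1}H_{\mathcal D_t}(\theta_t-\theta),\qquad\mathbb E_tY_t(\theta)^2\lesssim\frac{p\sigma^2}n,\qquad|Y_t(\theta)|\le4\kappa\sigma .$$

Test (T3) gives $|\sum_tY_t(\theta^\circ)|\le\sigma L\beta\sqrt p$. Apply (3) uniformly over $\theta$, set $\theta=\theta^\circ$, and divide by $p$:

$$\frac1n\Big|\sum_tu_j^\top V^{-1}H_{\mathcal D_t}e_t\Big|\lesssim L\beta^2\sqrt{\frac mp}+\frac{\beta^4}p .$$

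By (9) and Lemma 4.8(d), replacing $H_{\mathcal D_t}$ by $V$ changes the left side by $O(\beta^2\sqrt m+\beta^2r_*\varepsilon n)$. Since $1/p\le L^2+r_j^2m/(L^3\beta^4)$, we obtain

$$\frac1n\Big|\sum_t\langle u_j,e_t\rangle\Big|\le O\Big(\frac{r_jm}{\sqrt L}\Big)+\widetilde O(\mathcal R)\le\frac{r_jm}2+\widetilde O(\mathcal R)\le r_j|\mathcal I_j|+\widetilde O(\mathcal R).$$

The middle step uses that $C_0$ is large. The last uses $m\le2(|\mathcal I_j|+\beta^4+\beta^2\varepsilon n)$ and $r_j\le r_*$.

If $j=J$, then $r_j|\mathcal I_j|\le d\sqrt T$ and (10) follows. If $j<J$, consider $i\in\mathcal I_j$. When $G_{j+1}(x_i)$ is nonempty, some certified $S_{j+1}$ excludes $\pi(x_i)$, so $\Delta^\circ(x_i)>r_j$ by Lemma 4.5(b). By Lemma 4.6(b), the indices with $G_{j+1}(x_i)=\emptyset$ contribute $\widetilde O(\mathcal R)$ to $r_j|\mathcal I_j|$. This proves (10). ∎

## Appendix D. Proof of Lemma 4.10

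On the event of Lemma 4.5(c), a request of level $j$ has $\theta_t$-gap at most $10r_j$. Every other action played has $\theta_t$-gap at most $10r_*$. Lemma 4.6(a) gives the first bound.

For the second bound, note that

$$B\ge\beta^2\sqrt n\,\big(1+r_*\varepsilon\sqrt n\big).\tag{11}$$

The values of $B$ in the epochs that begin sum to $O(\beta^2\sqrt\tau+\nu\tau)$. It thus suffices to show that each such epoch has expected regret $O(B)$. This is trivial if $n<\beta^4$. By Lemma 4.6, it also holds for the rounds with an empty menu.

Fix an epoch with $n\ge\beta^4$ and condition on the past at its start. We may assume Lemma 4.5(c) for its first $n$ states, and Lemmas 4.7 and 4.8 for its sample, since these events are determined by that past. Let $\sum_t$ run over the rounds of the epoch up to $\tau$. Write

$$e_t=\theta_t-\vartheta_t,\qquad y_t=y(\vartheta_t),\qquad w_t=w_t(\vartheta_t)=Z_t^{-1}M_{t-1}.$$

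**Step 1: the forecast.** We have $I\preceq V(\vartheta)\preceq(n+1)I$, $\|M_{t-1}\|_2\le4n^2$ and $\lambda\le5\sqrt n$. Hence $\|h\|_2\le T^4$ at admissible points, and $\|h\|_2\le T^7$ everywhere.

Telescope $\|\vartheta-\theta_t\|_2^2$ along the projected iteration. Since $\Theta$ has diameter at most $T$, the average of $\langle h(\vartheta),\theta_t-\vartheta\rangle$ over all iterates is at most $1$.

At an admissible iterate, this quantity is at least $-T^5$. At any other iterate, Lemma 4.5(c) shows that it is at least

$$T^6\big(\|\vartheta-\mu\|_W-\|\theta_t-\mu\|_W\big)\ge T^6/2.$$

So at least half of the iterates are admissible, and

$$\mathbb E_t\langle y_t+2\lambda w_t,\ e_t\rangle\le2.\tag{12}$$

Both $\vartheta_t$ and $\theta_t$ are admissible. By Lemma 4.5(b), $|\langle a,e_t\rangle|\le2r_*$ on all menus $G(x)$.

**Step 2: the residual estimates.** Condition on the past and on $\vartheta_t$, and write $\mathbb E'_t$ for the resulting expectation. The context still has distribution $\mathcal D_t$. Lemma 4.8(c) and (d), with $m=n$, give

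$$\mathbb E'_t\widehat e_t=e_t+b_t,\qquad\|b_t\|_{V_t}\lesssim\chi:=\beta(1+r_*\varepsilon\sqrt n),\qquad\mathbb E'_t[\widehat e_t\widehat e_t^\top]\preceq O(n)\,V_t^{-1}.$$

Let $\Phi_t=\|M_t\|^2_{Z_t^{-1}}=\max_w\{2\langle w,M_t\rangle-\|w\|_{Z_t}^2\}$, with value $0$ before the first round of the epoch. The maximum that defines $\|M_{t-1}\|^2_{Z_t^{-1}}$ is attained at $w_t$, so this quantity is at most $\Phi_{t-1}-\|w_t\|^2_{V_t^{-1}}$. Expanding the square gives

$$\Phi_t\le\Phi_{t-1}-\|w_t\|^2_{V_t^{-1}}+2\langle w_t,\widehat e_t\rangle+\|\widehat e_t\|^2_{Z_t^{-1}} .$$

Since $2\langle w_t,b_t\rangle-\|w_t\|^2_{V_t^{-1}}\le\|b_t\|_{V_t}^2$,

$$\mathbb E'_t\Phi_t-\Phi_{t-1}\le2\langle w_t,e_t\rangle+O\big(\chi^2+n\operatorname{tr}(Z_t^{-1}V_t^{-1})\big).$$

The first trace equals $d$, and each later one is at most $\log\det Z_t-\log\det Z_{t-1}$. The traces therefore sum to at most $d+d\log(2n(n+1))\le\beta^2\le\chi^2$. By optional stopping, the final value $\Phi$ satisfies

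$$\mathbb E\Phi\le2\,\mathbb E\sum_t\langle w_t,e_t\rangle+O(n\chi^2).\tag{13}$$

**Step 3: regret on the sample.** Let $u=\sum_i\pi(x_i)$ and $c_t=\sum_ic(x_i,\pi(x_i))$. Both sums run over the indices with nonempty menus, and $c$ is the cost associated with $\vartheta_t$. These menus contain $\pi(x_i)$, so Lemma 4.8(b) and the choice of $\lambda$ give

$$\frac1{2\lambda}\|u\|^2_{V_t^{-1}}\le B+c_t .$$

Let $M$ be the final value of $M_t$. By Young's inequality,

$$-\langle u,M\rangle\le\lambda\Phi+\frac1{4\lambda}\sum_t\|u\|^2_{V_t^{-1}},\qquad\langle u,b_t\rangle\le\lambda\|b_t\|^2_{V_t}+\frac1{4\lambda}\|u\|^2_{V_t^{-1}} .$$

Moreover, $\mathbb EM=\mathbb E\sum_t(e_t+b_t)$, and $\lambda\chi^2\le5B$ by (11). Combining these facts with (13) yields

$$-\mathbb E\sum_t\langle u,e_t\rangle\le\mathbb E\sum_t\big(2\lambda\langle w_t,e_t\rangle+c_t\big)+O(nB).\tag{14}$$

By Lemma 4.8(a), $\langle y_t-u,[\vartheta_t]\rangle\le B-c_t$. Removing the rounding changes the left side by at most $1$. Hence

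$$\langle y_t-u,\theta_t\rangle\le B+1-c_t+\langle y_t,e_t\rangle-\langle u,e_t\rangle .$$

Sum over $t$ and apply (14) and (12). The terms $c_t$ cancel, leaving

$$\mathbb E\sum_t\langle y_t-u,\theta_t\rangle\lesssim nB.\tag{15}$$

**Step 4: regret on the actual contexts.** Let $f_i(x)=\langle\bar a_i(x)-\pi(x),\theta_t\rangle$ when $G(x)\neq\emptyset$, and $f_i(x)=0$ otherwise. These functions belong to a small family indexed by $([\vartheta_t],\theta_t)$. By Lemma 4.5(b), $|f_i|\le10r_*$.

By Lemma 4.7, the conditional expected regret of round $t$ on nonempty menus is

$$\frac1n\sum_i\mathbb E_{\mathcal D_t}f_i\le\frac1n\Big(\langle y_t-u,\theta_t\rangle+O\big(\beta\sqrt n+\beta^2+r_*\varepsilon n\big)\Big).$$

There are at most $2n$ rounds, so (15) and (11) bound the expected total by $O(B)$. ∎

## Appendix E. Proof of Lemma 4.11

Let $i$ be the base learner $(j_*,\nu)$, where $\nu$ is the smallest grid value that is at least $\min\{1,\beta^2\varepsilon r_*\}$. By Lemma 4.10, its expected regret up to a stopping time $\tau$ is

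$$O\big(1+\mathbb E[\beta^2\sqrt\tau+\bar\nu\tau]\big),\qquad\text{where }\bar\nu=\min\{1,\beta^2\varepsilon\}r_*+1/T.$$

Let $v_t(i')$ be the expected loss in round $t$, given the past and $I_t=i'$.

**Regret against learner $i$.** We have

$$\tfrac\gamma2|\widehat\ell_t(i')|\le1,\qquad\mathbb E_t\widehat\ell_t(i')=v_t(i')-\frac\gamma{P_t(i')},\qquad\mathbb E_t\widehat\ell_t(i')^2\le\frac4{P_t(i')}.$$

The exponential-weights potential argument, with $e^{-z}\le1-z+z^2$ for $|z|\le1$, gives

$$\sum_t\big(\langle Q_t,\widehat\ell_t\rangle-\widehat\ell_t(i)\big)\le\frac{2\log N}\gamma+\frac\gamma2\sum_t\sum_{i'}Q_t(i')\widehat\ell_t(i')^2 .$$

Take expectations, and use $Q_t\le2P_t$ and $\|P_t-Q_t\|_1\le2N\gamma$. This gives

$$\mathbb E\sum_t\big(\ell_t-v_t(i)\big)\le\frac{2\log N}\gamma+8\gamma NT-\gamma\,\mathbb E\sum_t\frac1{P_t(i)}.\tag{16}$$

**Regret of learner $i$.** Copy $(i,k)$ keeps round $t$ with conditional probability $2^{-k}\mathbf 1[k_t(i)=k]$. This is decided before the context and the copy's own randomness are drawn. The kept rounds therefore form an environment in the $(\varepsilon,\delta)$-regime, and their number $\tau_k$ is a stopping time for that copy. Hence

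$$\mathbb E\sum_{t:\,k_t(i)=k}\big(v_t(i)-\langle\pi(X_t),\theta_t\rangle\big)\le2^k\,O\big(1+\mathbb E[\beta^2\sqrt{\tau_k}+\bar\nu\tau_k]\big).$$

By the AM–GM inequality and $2^k\le2/\gamma$, the right side is at most

$$O\Big(\frac{\beta^4}\gamma+\bar\nu\,2^k\mathbb E\tau_k\Big)+\frac\gamma2\,4^k\mathbb E\tau_k .$$

Now $\sum_k2^k\mathbb E\tau_k\le T$ and $\sum_k4^k\mathbb E\tau_k\le2\,\mathbb E\sum_t1/P_t(i)$. Sum over $k$ and add (16). The terms in $1/P_t(i)$ cancel, and what remains is

$$O\Big(\frac{L\beta^4}\gamma+\gamma NT+\bar\nu T\Big)=\widetilde O\big(d\sqrt T+\min\{1,d\varepsilon\}r_*T\big).\qquad∎$$

## Appendix F. Proof of Theorem 4.4

Throughout, losses take values in $\{-1,1\}$ and have the prescribed means.

(a) Use contexts $0,1,\dots,T$, with $\mathcal A(0)=\{0\}$ and $\mathcal A(t)=\{-1,1\}$ for $t\ge1$. Let $X_t=t$ with probability $\varepsilon$ and $X_t=0$ otherwise. Let $\theta_t=\delta\sigma_t$ for independent uniform signs $\sigma_t$. Every sign sequence gives an $(\varepsilon,\delta)$-regime.

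Averaged over the signs, every algorithm has expected loss zero. The policy $\rho(t)=-\sigma_t$ has expected loss $-\varepsilon\delta T$. Some fixed sign sequence therefore gives $R_T\ge\varepsilon\delta T$.

(b) Let $N=\lceil1/\varepsilon\rceil+2\le4/\varepsilon$ and $g=\delta/5$. Context $k\in[N]$ offers the actions $0$ and

$$v_k=\frac1{\sqrt2}\Big(1,\ \cos\frac{2\pi k}N,\ \sin\frac{2\pi k}N\Big).$$

The linear policy with $\phi=(\cos\frac\pi N,-\cos\frac{2\pi k}N,-\sin\frac{2\pi k}N)$ plays $v_k$ in context $k$ and $0$ in every other context. All parameters below have the form $(\sqrt2\,z,0,0)$, so that each $v_l$ has mean loss $z$.

In environment $0$, contexts are uniform and $z=g$. In environment $k\in[N]$, a hidden fair coin is tossed before each round:

- On heads, $z=-g$ and context $k$ has probability $2/N$.
- On tails, $z=g(3N-4)/N$ and context $k$ has probability $0$.

In both cases, the other contexts share the remaining probability equally. Each $\mathcal D_t$ is within $1/N\le\varepsilon$ of uniform, and $|z-g|\le2g\le\delta$. So this is an $(\varepsilon,\delta)$-regime.

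After averaging over the coin, contexts are uniform and i.i.d. Given the context, $v_k$ has mean loss $-g$ and every other $v_l$ has mean loss $g$. The observations in environments $0$ and $k$ thus differ in distribution only when $v_k$ is played.

Let $T_k$ count the occurrences of context $k$, and let $n_k$ count the plays of $v_k$. Let $R^{(0)}\le1/(8\varepsilon\delta)$ be the regret in environment $0$. Some $k$ has $\mathbb E_0n_k\le R^{(0)}/(gN)$. For this $k$, the chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\mathbb E_0n_k\cdot g\log\frac{1+g}{1-g}\le\frac{3gR^{(0)}}N\le\frac18 .$$

By the inequalities of Chebyshev and Markov and the assumption on $T$,

$$\mathbb P_0\Big(T_k<\frac T{2N}\Big)\le\frac{4N}T\le\frac14,\qquad\mathbb P_0\Big(n_k>\frac T{4N}\Big)\le\frac{4R^{(0)}}{gT}\le\frac14 .$$

The event $T_k-n_k\ge T/(4N)$ therefore has probability at least $1/2$ under $\mathbb P_0$. By Pinsker's inequality, it has probability at least $1/4$ under $\mathbb P_k$. In environment $k$, the regret against the linear policy above is at least

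$$g\,\mathbb E_k[T_k-n_k]\ge\frac{gT}{16N}\ge\frac{\varepsilon\delta T}{320}.\qquad∎$$
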